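# Half the Width Is Sufficient, and Necessary, for Batch Normalization in Deep Random CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network with frozen random weights can represent a target network when only its normalization parameters are tuned. The known construction replaces a target layer with $c$ channels by two random layers with about $\kappa c^2$ channels between them, where $\kappa$ is the size of their combined kernel. We prove that a stack of such pairs needs only $(1+\eta)(\kappa-1)c^2/2$ channels per pair, for any $\eta>0$ and large $c$. The depth is independent of $c$, and the width is independent of the kernel size of the target. We also prove a quadratic lower bound that holds at every depth. The bounds match for one-dimensional signals, and in every dimension when one layer of each pair is pointwise. For alternating $1\times1$ and $3\times3$ layers, the requirement falls from $9c^2$ channels to the sharp value $4c^2+O(c)$.

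## 1 Introduction

Batch Normalization (BN) (Ioffe & Szegedy, 2015) equips every channel with a trainable scale and shift. Frankle et al. (2021) found that training these parameters alone gives nontrivial accuracy, which improves with width and depth. Giannou et al. (2023) and Burkholz (2024) explained this with representation theorems.

In the convolutional case, Burkholz (2024, Thm. 2.2) shows that two random layers with $\kappa c^2-c+1$ intermediate channels can represent a target layer with $c$ channels, provided that the target kernel fits into the combined source kernel. Each coefficient of the target is paid for by one scale.

One might hope to spread these scales over many layers and so make the network narrow. However, each additional convolution enlarges the receptive field and creates coefficients that must be cancelled. We determine the balance between these two effects. Depth reduces the width by a little more than half, and no further.

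**Contributions** 1) We lower the leading constant of the width requirement from $\kappa$ to $(\kappa-1)/2$ and remove the restriction on the target kernel (Theorem 2.3). Almost every target is represented exactly, and every target is approximated arbitrarily well by the same architecture. 2) We prove a lower bound for all depths and all width profiles, which also covers nonlinear use of the activation functions (Theorem 2.6). 3) The two results give a sharp threshold for the kernel pattern that Burkholz (2024) recommends and uses in experiments (Corollary 2.7).

## 1.1 Related work

**Training only BN** The closest work is Burkholz (2024), which extends the fully-connected results of Giannou et al. (2023) to CNNs. We use two of their ideas: a pair of layers is linear in its intermediate scales, and normalization can linearize activation functions. Theorem 2.5 of Burkholz (2024) concerns deeper sources, and we discuss it in Section 2.4. Williams et al. (2024) train only biases, and Zhang (2026) studies affine parameterizations. To our knowledge, no earlier work lowers the constant $\kappa$ or gives a quadratic lower bound at every depth.

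**Narrow CNNs** When the kernels are trainable, depth can replace channels (Lin et al., 2022; Stier, 2026). Our lower bound limits this exchange for frozen kernels.

**Geometry of linear networks** Pepin Lehalleur & Rimányi (2024) compute the codimension of the set of tuples of constant matrices with a given product. Kohn et al. (2022) study linear CNNs through polynomial factorization. Lemma 2.5 treats matrices of polynomials.

**Techniques** Our existence argument is a Borsuk–Ulam argument of the kind developed by Fadell & Husseini (1988). We use commutators as Ben-Or & Cleve (1992) do, and dilations as in geometric control (Hermes, 1991). The use of $D+1$ spare registers in dimension $D$ is suggested by the stable range theorem of Bass (1964). The lower bound uses the extension count behind Riedtmann's formula (1994) and the dimension of Springer fibers (Spaltenstein, 1976).

## 2 Universal approximation

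We first represent one target layer by a source with linear activations. We then treat other activations and whole networks, and finally show that the width is optimal. The main proofs are in the appendix.

### 2.1 Background and notation

A feature map with $c$ channels is a function $x:\mathbb Z^D\to\mathbb R^c$. The monomial $z^u$, $u\in\mathbb Z^D$, acts by the shift $(z^ux)(v)=x(v+u)$. A convolution with stride one is then a matrix of real Laurent polynomials, and composition is matrix multiplication. It has *radius* at most $\rho$ if all exponents lie in $[-\rho,\rho]^D$. Kernels are centered cubes with odd side length $k=2\rho+1$.

A *source* with widths $c_l$ and kernel side lengths $k_l$ computes
$$x^{(l)}=\phi\big(\Gamma_lW_lx^{(l-1)}+\beta_l\big),\qquad l=1,\dots,L,$$
where $\phi$ is omitted in the last layer. Only the real diagonal matrices $\Gamma_l$ and the vectors $\beta_l$ are tuned. The coefficients of the $W_l$ are random with a joint density. The source *represents* a target layer $x\mapsto Tx+\beta^{(t)}$ if it can be tuned to agree with it on all inputs with entries in $[-1,1]$.

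Our constructions are polynomial identities, so they also hold with circular padding. The lower bound uses a single output position, so it applies to any image that contains a full receptive field.

A *unit* is a pair of consecutive layers with side lengths $k_1,k_2$, not both $1$. Its combined kernel has radius $s=(k_1+k_2-2)/2$ and
$$\kappa=(2s+1)^D$$
entries. This is $\dim(k_2,k_1)$ in the notation of Burkholz (2024). The *inner width* $n$ is the width between the two layers, and the *outer width* $w$ is the width between units. With linear activations and outer scales equal to one, a unit computes
$$B(\gamma)=W_2\operatorname{diag}(\gamma)W_1,\qquad\gamma\in\mathbb R^n.$$

### 2.2 A stack of units for one target layer

Prescribing all of $B(\gamma)$ takes $\kappa w^2$ scales. We save in two ways. First, we prescribe only the upper triangle and a band below it, which leaves about $\kappa w^2/2$ equations. Second, we let each unit choose the basis of its output channels, which supplies about $w^2/2$ further unknowns. The equations become nonlinear, but they have a real solution because $\kappa$ is odd.

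Fix an integer $b\ge1$ with $w>2b$. For a $w\times w$ matrix $C$ of radius at most $s$, let $\pi(C)$ list the coefficients of the entries $C_{ij}$ with $i-j\le2b$.

**Lemma 2.1** (Triangular form of one unit). *Let*
$$n\ge\tfrac12(\kappa-1)w^2+5\kappa bw\tag{1}$$
*and fix $h\in O(w)$. Almost surely, the map $(\gamma,g)\mapsto\pi(g^{-1}B(\gamma)h)$ on $\mathbb R^n\times O(w)$ has a zero at which its derivative is surjective.*

The entries below the band are uncontrolled. However, products of triangular matrices with constant diagonal have bounded radius, however many factors there are. The accumulated error thus stays in a finite-dimensional group, where it can be cancelled.

Let $w=mb$ with $m\ge3$, and divide the channels into $m$ *registers* of size $b$. Let $\mathcal P_\rho$ be the space of $b\times b$ matrices of radius at most $\rho$. For $i\ne j$, the *elementary matrix* $E_{ij}(X)$ adds $X$ times register $j$ to register $i$.

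**Lemma 2.2** (Exact cancellation). *Consider $M\ge2(K+3)m^{D+4}$ linear units with outer width $w=mb$ and inner width satisfying (1). Almost surely, they can represent every product of $K$ matrices $E_{ij}(X)$ with $X\in\mathcal P_s$.*

A generic target can be computed by elementary matrices with only $D+1$ spare registers. This gives our main result.

**Theorem 2.3** (Width requirement). *Consider target layers with fixed numbers of input and output channels, both at most $c$, and radius at most $\tau$, where $\tau\ge1$. Choose an integer $r>D$ and put*
$$b=\lceil c/r\rceil,\qquad m=r+D+1,\qquad w=mb.$$
*Let the source consist of $M\ge22\,m^{2D+8}\tau^{D+2}$ linear units with outer width $w$ and inner width satisfying (1). There is a nonzero polynomial $P$ in the coefficients of $T$, independent of the source, such that almost surely the source represents every target with $P(T)\ne0$.*

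Two choices of $r$ are of particular interest.

- For any $\eta>0$, a large constant $r$ gives at most $(1+\eta)(\kappa-1)c^2/2$ channels per unit for all large $c$. The depth is independent of $c$.
- For $c>D$, the choice $r=c$ gives $(\kappa-1)c^2/2+O_{\kappa,D}(c)$ channels per unit. The depth is polynomial in $c$.

In both cases the target radius affects only the depth.

### 2.3 Activation functions and multiple target layers

**Corollary 2.4.** *Theorem 2.3 remains true for any activation $\phi$ that is affine with nonzero slope on some interval. If $\phi$ is continuous and has a nonzero derivative at some point, then almost surely the same source approximates every target of the stated size to arbitrary uniform accuracy.*

*Proof.* We follow Giannou et al. (2023) and Burkholz (2024, Thm. 2.4). Let $\phi'(t_0)\neq0$ and
$$\psi_\epsilon(t)=\frac{\phi(t_0+\epsilon t)-\phi(t_0)}{\epsilon\,\phi'(t_0)}.$$
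The adjacent normalization layers can absorb the affine maps in this formula, so the source can use $\psi_\epsilon$ as its activation. On bounded sets, $\psi_\epsilon$ converges uniformly to the identity. If $\phi$ is affine near $t_0$, it equals the identity there for small $\epsilon$. Finally, the targets with $P(T)\ne0$ are dense. ∎

The proof works on any bounded input domain. A deep target can therefore be treated layer by layer, with its activation applied at the end of each stack. The representation is exact for ReLU and LeakyReLU networks with generic filters, and arbitrarily accurate for all filters and for tanh or sigmoid activations.

### 2.4 Limits of the trade-off between width and depth

Counting the parameters of the target gives no useful bound on the width of a very deep source. Counting the coefficients that must cancel is not valid either, since these equations can be dependent, as Theorem 2.3 shows. The next lemma bounds this dependence.

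**Lemma 2.5** (Factorizations of a matrix polynomial). *Let $T$ be a $c\times c$ matrix of univariate polynomials over a field of characteristic zero, with $\det T\ne0$. Let $n_0=n_L=c$. In the space of tuples of $n_l\times n_{l-1}$ matrices $W_l$ of degree at most $d_l$, the variety $\{W_L\cdots W_1=T\}$ is empty or has codimension at least*
$$c^2+\binom{c+1}{2}\sum_{l=1}^Ld_l.$$

**Theorem 2.6** (Minimum width at every depth). *Assume that $D=1$, or that all side lengths $k_l>1$ are equal. Let the activations be all differentiable, or all continuous and piecewise linear with finitely many pieces. Fix a target whose filter has rank $c\geq1$ over $\mathbb R(z_1,\dots,z_D)$. If the source represents it with positive probability, then*
$$\sum_{l=1}^{L-1}(c_l-1)\ \ge\ c^2-c+\binom{c+1}{2}\sum_{l=1}^L\big(k_l^D-1\big).\tag{2}$$

For two pointwise layers, (2) reads $c_1\ge c^2-c+1$, which is exactly the sufficient width of Burkholz (2024). For a network of $3\times3$ layers, the average width must exceed $4c^2$ at every depth, even if the target is the identity.

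**Corollary 2.7** (Sharp threshold). *Let $D=1$ or $\min(k_1,k_2)=1$, and let the activation be linear, ReLU or LeakyReLU. For almost every target of a given radius with $c>D$ input and output channels, the least average number of channels per unit that permits exact representation, over all depths, is*
$$\tfrac12(\kappa-1)c^2+O_{\kappa,D}(c).$$

*Proof.* In both cases $(k_1^D-1)+(k_2^D-1)=\kappa-1$. Almost every target has rank $c$ and satisfies $P(T)\neq0$. Apply Theorem 2.6, and Corollary 2.4 with $r=c$. ∎

**Relation to the earlier trade-off.** For $M$ units, Theorem 2.5 of Burkholz (2024) asks for about $c^2(2Ms+1)^D$ channels in total. In the setting of Corollary 2.7, the correct total for large $c$ and $M$ is asymptotic to $M(\kappa-1)c^2/2$.

We do not use that theorem, because it needs further hypotheses on the architecture. If the first layer has $c$ channels and side length $3$, and all later layers are pointwise, then every realized filter is $AW_1$ for a constant matrix $A$. This misses almost all targets, however wide the later layers are.

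## 3 Comparison for standard architectures

Table 1 lists the leading coefficient of $c^2$ in the number of channels per unit.

Table 1: Width requirements for common kernel pairs.

| Kernels of a unit | Burkholz (2024), Thm. 2.2 | Sufficient (Thm. 2.3) | Necessary (Thm. 2.6) |
|---|---|---|---|
| $1\times1$, $3\times3$ | $9$ | $4$ | $4$ |
| $1\times1$, $k\times k$ | $k^2$ | $(k^2-1)/2$ | $(k^2-1)/2$ |
| $k$, $k$ with $D=1$ | $2k-1$ | $k-1$ | $k-1$ |
| $3\times3$, $3\times3$ | $25$ | $12$ | $8$ |

The earlier bound uses one unit and needs a target kernel that fits into it. Ours uses many units and allows any target kernel. The gain is therefore in width, not in the total number of parameters. Our depth bound is large and our scales may be badly conditioned, so we make no claim about training.

## 4 Conclusions

Depth allows a CNN with frozen random kernels to represent a target with less than half of the previously required width. For one-dimensional signals, and for alternating pointwise and spatial layers, the resulting constant is optimal.

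The constant remains open when $D\ge2$ and both kernels are spatial. We also do not know whether the exceptional targets of Theorem 2.3 can be represented exactly at the same width. The lower bound concerns exact representation without skip connections, and does not address approximation or residual networks.

## A Appendix

### A.1 Proof of Lemma 2.1

Put $p=w-2b$. The map $\pi$ has $e=\kappa\big(w^2-\binom p2\big)$ coordinates. Let $N=e-\binom p2$. Since $\binom p2\ge(w^2-5bw)/2$ and $\kappa\ge3$, condition (1) gives $n\ge N+\kappa w$.

Let $H\subset\mathbb R^n$ consist of the value vectors of polynomials of degree at most $N$ at $n$ distinct real points. It has dimension $N+1$, and each nonzero vector in $H$ has at least $\kappa w$ nonzero entries. Let $S(H)$ be its unit sphere, and embed $O(p)$ in $O(w)$ by $g\mapsto\operatorname{diag}(I_{2b},g)$. It suffices to find a regular zero of
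$$F:S(H)\times O(p)\to\mathbb R^e,\qquad F(\gamma,g)=\pi\big(g^{\top}B(\gamma)h\big).$$

**Every zero is regular.** The rows of $W_1$ lie in a real vector space of dimension $wk_1^D\le\kappa w$. Almost surely, any $\kappa w$ of them span it. Fix such a $W_1$. For each $\gamma\in S(H)$, the linear map $W_2\mapsto W_2\operatorname{diag}(\gamma)W_1$ is then onto the matrices of radius at most $s$. Hence $F$ is a submersion as a function of $(W_2,\gamma,g)$. By the parametric transversality theorem, $0$ is a regular value of $F$ for almost every $W_2$.

**A zero exists.** Each coordinate of $F$ from row $i$ is odd in $\gamma$. For $i=2b+a$ with $1\le a\le p$, it is also odd in the $a$-th column of $g\in O(p)$ and does not involve the other columns. There are $\nu_a=\kappa(w-a+1)$ such coordinates. The first $2b$ rows contribute $2bw\kappa$ coordinates, which do not involve $g$.

Thus $F$ is a section of a sum of $e$ real line bundles over
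$$\mathbb{RP}^N\times\mathrm{Fl},\qquad\mathrm{Fl}=O(p)/\{\pm1\}^p,$$
a closed manifold of dimension $e$. The top Stiefel–Whitney class of this bundle is
$$t^{2bw\kappa}\prod_{a=1}^p(t+x_a)^{\nu_a},\tag{3}$$
where $t$ and the $x_a$ are the classes of the tautological line bundles.

The ring $H^*(\mathrm{Fl};\mathbb F_2)$ is $\mathbb F_2[x_1,\dots,x_p]$ modulo the elementary symmetric polynomials (Borel, 1953). A monomial of top degree $\binom p2$ is nonzero exactly when its exponents are a permutation of $0,\dots,p-1$. To see this, antisymmetrize over $\mathbb Z$ and divide by the Vandermonde determinant. This functional kills the top-degree part of the ideal, and is $\pm1$ on those monomials and $0$ on all others.

The value of (3) on the fundamental class is therefore the permanent of the matrix $\big(\binom{\nu_a}{i}\big)_{1\le a\le p,\,0\le i<p}$. Modulo $2$, this equals its determinant
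$$\prod_{a<a'}\frac{\nu_{a'}-\nu_a}{a'-a}=(-\kappa)^{\binom p2},$$
which is odd. A bundle with nonzero top Stiefel–Whitney class has no nowhere vanishing section, so $F$ has a zero. ∎

### A.2 Proof of Lemma 2.2

**Lemma A.1.** *Let $m\ge3$ and $a\geq1$. For $X\in\mathcal P_{as}$, the matrix $E_{ij}(X)$ is a product of at most $4a^{D+2}$ matrices $E_{i'j'}(X')$. The indices do not depend on $X$, and each $X'\in\mathcal P_s$ is an affine function of $X$. If $i-j=a$, we can take $i'=j'+1$ throughout.*

*Proof.* Cover $[-as,as]^D$ by $a^D$ translates of $[-s,s]^D$ with integer centers $v\in[-(a-1)s,(a-1)s]^D$. This gives $X=\sum_vz^vX_v$, with $X_v\in\mathcal P_s$ linear in $X$. Each $z^vX_v$ is a product of $a$ elements of $\mathcal P_s$, namely $X_v$ and $a-1$ fixed monomials. Now use $E_{ij}(X+Y)=E_{ij}(X)E_{ij}(Y)$ and, for distinct $i,l,j$,
$$E_{ij}(XY)=E_{il}(X)E_{lj}(Y)E_{il}(-X)E_{lj}(-Y).$$
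Halving each product recursively gives at most $4^{\lceil\log_2a\rceil}\le4a^2$ factors per term. If $i-j=a$, choose $l$ at each step so that $i-l$ is the number of factors in the left half. ∎

**The triangular group.** Let $\mathcal G$ consist of the block lower triangular matrices $U$ with $U_{ij}\in\mathcal P_{(i-j)s}$ and invertible diagonal blocks. These diagonal blocks are constant. The set $\mathcal G$ is a group and an open subset of a finite-dimensional vector space. Write $\Lambda(U)$ for the block diagonal of $U$. For $R>0$, the dilation
$$\theta_R(U)_{ij}=R^{\,i-j}U_{ij}$$
is an automorphism of $\mathcal G$, and $\theta_R^{-1}(U)\to\Lambda(U)$ locally uniformly as $R\to\infty$.

The matrix $U'=U\Lambda(U)^{-1}$ is the product of the $E_{ij}(U'_{ij})$, $i>j$, ordered by increasing $j$. By Lemma A.1, for every $J\ge2m^{D+4}$ we can write
$$U=A_J(U)\cdots A_1(U),\tag{4}$$
where the $A_j(U)\in\mathcal G$ are block bidiagonal and continuous in $U$. Surplus factors are identities.

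**Step 1: Bases.** Divide the units into $K+3$ consecutive *runs*, each of length at least $2m^{D+4}$. Let the desired product be $E_K\cdots E_1$. Write $E_i=\Pi_iU_i^*\Pi_i^{-1}$, where $U_i^*\in\mathcal G$ and $\Pi_i$ permutes the registers. Put $\Pi_{K+1}=\Pi_{K+3}=I$, and let $\Pi_{K+2}$ reverse the registers.

Unit $t$ receives an input basis $h_t\in O(w)$ and an output basis $g_t\in O(w)$. We set $h_1=\Pi_1$, and $h_{t+1}=g_t$ within a run. If unit $t$ ends run $i$, we set $h_{t+1}=g_t\Pi_i^{-1}\Pi_{i+1}$. Let $C_t=g_t^{-1}B_t(\gamma_t)h_t$, and let $C^{(i)}$ be the ordered product of the $C_t$ in run $i$. Then
$$B_M\cdots B_1=g_M\,\big(\Pi_{K+3}C^{(K+3)}\Pi_{K+3}^{-1}\big)\cdots\big(\Pi_1C^{(1)}\Pi_1^{-1}\big).\tag{5}$$

Apply Lemma 2.1 to the units in order, obtaining regular zeros $(\gamma_t^0,g_t^0)$ for the resulting input bases $h_t^0$. The weights for which the first $t$ steps succeed form a semialgebraic, hence measurable, set. It has full measure by induction and Fubini's theorem, because $h_t^0$ depends only on earlier units. There are finitely many sequences $(\Pi_i)$, so almost surely this works for all of them.

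The implicit function theorem gives continuous maps $\gamma_t(h,y)$ and $g_t(h,y)$ near $(h_t^0,0)$, with values $\gamma_t^0$ and $g_t^0$ at that point, such that
$$\pi\big(g_t(h,y)^{-1}B_t(\gamma_t(h,y))\,h\big)=y.\tag{6}$$

**Step 2: The last three runs.** The products $\ell u$ of invertible real lower and upper triangular matrices form a dense open subset of $GL_w(\mathbb R)$. This set meets its left translate by $(g_M^0)^{-1}$. Hence $(g_M^0)^{-1}=\ell_0u_0\ell_0'$, with $\ell_0,\ell_0'$ lower and $u_0$ upper triangular. For $g$ near $g_M^0$, Gaussian elimination gives a factorization
$$g^{-1}=\ell_0\,u(g)\,\ell'(g)$$
of the same form that is continuous in $g$. Define
$$U^*_{K+1}(g)=\ell'(g),\qquad U^*_{K+2}(g)=\Pi_{K+2}^{-1}u(g)\Pi_{K+2},\qquad U^*_{K+3}(g)=\ell_0.$$
All three lie in $\mathcal G$. Put $U_i^*(g)=U_i^*$ for $i\le K$. By (5), it suffices to achieve
$$C^{(i)}=U_i^*(g_M)\qquad\text{for all }i.\tag{7}$$

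**Step 3: Dilation.** Let $\mathcal B\subset\mathcal G^{K+3}$ be a closed ball centered at $\big(\Lambda(U_i^*(g_M^0))\big)_i$, and let $\mathbf U=(U_i)\in\mathcal B$. If unit $t$ is the $j$-th unit of run $i$, set $A=A_j(U_i)$ and apply (6) with $h=h_t$ and
$$y=\pi\big(R^{-3/2}\theta_R(A)\big).$$
Since $A$ is block bidiagonal, $y=O(R^{-1/2})$ uniformly on $\mathcal B$. By induction on $t$, all $(\gamma_t,g_t)$ are defined and continuous on $\mathcal B$ for large $R$, and they converge uniformly to $(\gamma_t^0,g_t^0)$.

The entries listed by $\pi$ include all blocks $(i',j')$ with $i'-j'\le1$. Therefore
$$C_t=R^{-3/2}\theta_R(A)+Z_t,$$
where $Z_t$ is uniformly bounded, has radius at most $s$, and is supported on blocks with $i'-j'\ge2$. Now multiply every $\gamma_t$ by $R^{3/2}$, keeping the bases fixed. This replaces $C_t$ by
$$\theta_R\big(A+R^{3/2}\theta_R^{-1}(Z_t)\big),\qquad\text{with}\quad R^{3/2}\theta_R^{-1}(Z_t)=O(R^{-1/2}).$$
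By (4), we obtain $C^{(i)}=\theta_R(\Psi_{R,i}(\mathbf U))$, where $\Psi_{R,i}:\mathcal B\to\mathcal G$ is continuous and converges uniformly to $U_i$.

**Step 4: A fixed point.** The continuous map
$$\mathbf U\mapsto\Big(U_i-\Psi_{R,i}(\mathbf U)+\theta_R^{-1}\big(U_i^*(g_M(\mathbf U))\big)\Big)_i$$
converges uniformly to the center of $\mathcal B$. For large $R$ it maps $\mathcal B$ into itself, so Brouwer's theorem gives a fixed point. At this point (7) holds. ∎

### A.3 Proof of Theorem 2.3

First let $T$ be an $r\times r$ matrix of blocks in $\mathcal P_\tau$. For $1\le j\le r-D$, let $T_j$ consist of its first $j+D$ block rows and first $j$ block columns.

**Generic targets.** We claim that each $T_j$ has a left inverse $Y_j$ of radius at most $r\tau$, outside the zero set of a nonzero polynomial $P$.

It suffices that $y\mapsto yT_j$ maps the row vectors of radius at most $r\tau$ onto those of radius at most $(r+1)\tau$. This holds when some maximal minor of the linear map is nonzero. These minors are integer polynomials in $T$, so one complex example for each $j$ suffices. By tensoring with $I_b$, we may assume $b=1$.

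Laurent polynomials of radius at most $a\tau$ are the sections of $\mathcal L^a$, where $\mathcal L=\mathcal O(2\tau,\dots,2\tau)$ on $(\mathbb P^1)^D$. This line bundle is globally generated, and the $(j+D)\times j$ matrices of rank less than $j$ have codimension $D+1$. A general $T_j$ therefore defines a surjection $\mathcal O^{\oplus(j+D)}\to\mathcal L^{\oplus j}$.

The Buchsbaum–Rim complex of a surjection of vector bundles is exact (Lazarsfeld, 2004, Appendix B.2). Here it resolves the kernel $\mathcal K$ by direct sums of $\mathcal L^{-j},\dots,\mathcal L^{-(j+D-1)}$. Since $r\ge j+D$, these terms have no higher cohomology after twisting by $\mathcal L^r$. Thus $H^1(\mathcal K\otimes\mathcal L^r)=0$, which gives the required surjectivity.

**Computation in place.** Let $y=Tx$. Start with $x_1,\dots,x_r$ in the first $r$ registers and zero in the other $D+1$. In *state $j$*, the registers hold
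$$x_{j+1},\dots,x_r,\qquad y_1,\dots,y_{j+D},\qquad\text{and one zero}.$$
We reach state $0$ with $Dr$ elementary matrices. In state $j$, the discarded inputs are
$$x_{\le j}=Y_j\big(y_{\le j+D}-T_{\le j+D,\,>j}\,x_{>j}\big).\tag{8}$$
For $j<r-D$, we can therefore write $y_{j+D+1}$ into the zero register. Equation (8) for $j+1$ then expresses $x_{j+1}$ through the other registers, so we can clear it. This leads to state $j+1$, and state $r-D$ contains all of $y$.

The procedure uses at most $Dr+2(r-D)(m-1)\le2m^2$ elementary matrices, each of radius at most $(r+2)\tau\le m\tau s$. By Lemma A.1, it is a product of $K\le8m^{D+4}\tau^{D+2}$ elementary matrices with entries in $\mathcal P_s$. Since $2(K+3)m^{D+4}\le M$, Lemma 2.2 realizes it.

**Input and output channels.** Pad a smaller target to size $rb\times rb$ with fixed entries, chosen so that $P$ does not vanish identically in the remaining ones. Extend the first and last source layers to $w$ input and output channels by fictitious random weights. Label the actual outputs by the positions where the corresponding channels of $y$ end up, which do not depend on $T$. Setting the fictitious inputs to zero and discarding the fictitious outputs gives the filter $T$. The last shift supplies the target bias. ∎

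### A.4 Proof of Lemma 2.5

Put $\delta_l=d_1+\dots+d_l$, $\delta=\delta_L$ and $N=\sum_l(d_l+1)n_ln_{l-1}$. We may assume $\deg T\le\delta$ and $n_l\ge c$. We prove that over any finite field $\mathbb F_q$ in which $\det T$ is nonzero and splits, the number of factorizations is
$$O\Big(q^{\,N-c^2-\binom{c+1}2\delta}\Big).\tag{9}$$
All implied constants depend only on the $n_l$ and $d_l$.

This implies the lemma. The variety is defined over a finitely generated $\mathbb Z$-subalgebra of the field. On a dense open subset of its spectrum, the fiber dimension is constant and $\det T\ne0$. This subset contains a point with finite residue field. Over suitable arbitrarily large extensions of that field, a variety of dimension $d$ has at least $q^d/2$ points (Lang & Weil, 1954), so (9) bounds $d$.

**Setup.** On $\mathbb P^1$ over $\mathbb F_q$, let $V_l=\mathcal O(\delta_l)^{\oplus n_l}$, so that $W_l\in\operatorname{Hom}(V_{l-1},V_l)$. Define
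$$Q_l=W_L\cdots W_{l+1}:V_l\to V_L,\qquad G_l=\operatorname{im}Q_l,\qquad F_l=\ker Q_l.$$
Then $T(V_0)=G_0\subset\dots\subset G_L=V_L$ are locally free of rank $c$. The bundle $F_l$ has rank $f_l=n_l-c$, and $F_0=F_L=0$.

Vector bundles on $\mathbb P^1$ over any field are sums of line bundles (Hazewinkel & Martin, 1982). Since $F_l\subset V_l$,
$$F_l\cong\bigoplus_{i=1}^{f_l}\mathcal O(\delta_l-e_{l,i}),\qquad e_{l,i}\ge0,\qquad e_l:=\sum_ie_{l,i}=\deg G_l-c\delta_l\le c\delta.\tag{10}$$
In particular, there are $O(1)$ possible isomorphism types. We write $\hom$ for $\dim\operatorname{Hom}$.

**Step 1: The chain of images.** The torsion sheaf $\mathcal C=V_L/G_0$ has length $c\delta$ and is supported at rational points. At each point $x$, its Jordan type $\mu_1(x)\ge\mu_2(x)\ge\cdots$ has at most $c$ parts. Hence
$$\sigma(\mathcal C):=\sum_x\sum_i(i-1)\mu_i(x)\le\frac{c-1}{2}\,c\delta.$$

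We show by induction on the length that $\mathcal C$ has $O(q^{\sigma(\mathcal C)})$ composition series. A simple subsheaf at $x$ is a line in the socle. Let $t$ be a local parameter, and let $a$ be maximal such that this line lies in $t^{a-1}\mathcal C_x$. The socle meets $t^{a-1}\mathcal C_x$ in a space of dimension $i=\#\{j:\mu_j(x)\ge a\}$, so there are at most $2q^{i-1}$ such lines. Passing to the quotient lowers $\mu_i(x)$ by one and $\sigma$ by $i-1$. This completes the induction.

Every chain refines to a composition series. Thus there are $O\big(q^{\binom c2\delta}\big)$ chains $(G_l)$.

**Step 2: One layer.** Fix the chain $(G_l)$ and the types of the $F_l$. Given $Q_{l-1}$, we count the pairs $(W_l,Q_l)$ with $Q_lW_l=Q_{l-1}$ and the prescribed image and kernel type. Drop the index $l$, and mark the index $l-1$ by a prime. Let $\lambda=\deg G-\deg G'$.

Each pair, together with one of $|\operatorname{Aut}F|$ identifications of $\ker Q$ with $F$, gives an exact sequence
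$$0\to F\to V\xrightarrow{Q}G\to0.$$
Its class $\xi\in\operatorname{Ext}^1(G,F)$ pulls back to zero along $Q'$, because $W$ lifts $Q'$. So $\xi$ lies in the kernel of the composite
$$\operatorname{Ext}^1(G,F)\to\operatorname{Ext}^1(G',F)\to\operatorname{Ext}^1(V',F).$$
Apply $\operatorname{Hom}(-,F)$ to $0\to G'\to G\to G/G'\to0$ and to $0\to F'\to V'\to G'\to0$. We have $\hom(G/G',F)=0$ and $\dim\operatorname{Ext}^1(G/G',F)=f\lambda$. The kernels of the two maps therefore have dimensions
$$f\lambda-\hom(G',F)+\hom(G,F)\quad\text{and}\quad\hom(F',F)-\hom(V',F)+\hom(G',F).$$
The number of classes $\xi$ is at most $q$ raised to their sum.

For a fixed $\xi$, the exact sequences with middle term $V$ form at most one orbit of $\operatorname{Aut}V=GL_n(\mathbb F_q)$, with stabilizer $\operatorname{Hom}(G,F)$. There are thus at most $q^{n^2-\hom(G,F)}$ of them. Each admits at most $q^{\hom(V',F)}$ lifts $W$.

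An endomorphism of $F$ is invertible when its diagonal blocks for the summands of equal degree are invertible. Hence $|\operatorname{Aut}F|\ge2^{-f}q^{\hom(F,F)}$. Multiplying the counts and dividing by $|\operatorname{Aut}F|$, the number of pairs is $O(q^{S_l})$, where
$$S_l=n_l^2+f_l(e_l-e_{l-1}+cd_l)+\hom(F_{l-1},F_l)-\hom(F_l,F_l).$$
We apply this for $l=1,\dots,L-1$, starting from $Q_0=T$. The last factor $W_L=Q_{L-1}$ is then determined.

**Step 3: Summation.** The subspace $Q_j\circ\operatorname{Hom}(F_l,V_j)$ of $\operatorname{Hom}(F_l,V_L)$ has dimension $\hom(F_l,V_j)-\hom(F_l,F_j)$. It increases with $j$, because $Q_j=Q_{j+1}W_{j+1}$. Comparing $j=l$ with $j=l+1$ and using (10) gives
$$\begin{aligned}\hom(F_l,F_{l+1})-\hom(F_l,F_l)&\le\hom(F_l,V_{l+1})-\hom(F_l,V_l)\\&=n_{l+1}\big(f_l(d_{l+1}+1)+e_l\big)-n_l(f_l+e_l).\end{aligned}$$
Since $F_0=F_L=0$, we may shift the index in $\sum_{l=1}^{L-1}\hom(F_{l-1},F_l)$ and insert this bound. We have $e_0=0$, and the total coefficient of every other $e_l$ is $f_l-f_{l+1}+n_{l+1}-n_l=0$. What remains is
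$$\sum_{l=1}^{L-1}S_l\le\sum_{l=1}^{L-1}\big(cn_l+cd_lf_l\big)+\sum_{l=1}^Ln_l(n_{l-1}-c)(d_l+1)=N-c^2(\delta+1).$$
Adding the exponent $\binom c2\delta$ from Step 1 gives (9). ∎

### A.5 Proof of Theorem 2.6

**Step 1: Removing the activations.** We show that representation implies
$$T=\Delta_LW_L\cdots\Delta_1W_1\tag{11}$$
for some real diagonal matrices $\Delta_l$. For differentiable activations, differentiate the output at position $0$ at the input $x=0$. All feature maps are then spatially constant, and the chain rule gives (11).

For piecewise linear activations, let $\rho$ be the sum of the source radii. Choose finitely many pairs $(\zeta_a,v_a)\in(0,\infty)^D\times\mathbb R^{c_0}$, $a=1,2,\dots$, such that a row vector $p$ of radius at most $\rho$ is zero whenever all $p(\zeta_a)v_a$ vanish. On a finite window containing the source and target receptive fields of position $0$, put
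$$x_\epsilon(u)=\sum_a\epsilon^a\zeta_a^u\,v_a.$$

We claim that for all small $\epsilon>0$, each layer agrees near $x_\epsilon$, at all positions relevant to output position $0$, with an affine convolution that does not depend on $\epsilon$. By induction, a pre-activation has the form $(px)(u)+\beta$. If $p=0$, the channel is constant, and we give it slope zero. Otherwise its value at $x_\epsilon$ is
$$\beta+\sum_a\epsilon^a\zeta_a^u\,p(\zeta_a)v_a.$$
This tends to $\beta$ strictly from one side. The side is determined by the first nonzero $p(\zeta_a)v_a$ and does not depend on $u$. All relevant positions therefore lie in the interior of the same linear piece. This proves the claim, and (11) follows by absorbing the slopes into the scales.

**Step 2: Reduction to one variable.** Let $\mathbb K$ be the countable field generated by the coefficients of $T$. Almost surely, the source weights are algebraically independent over $\mathbb K$. Take such weights for which (11) holds.

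Restrict the input and output channels to a nonsingular $c\times c$ submatrix of $T$. Delete the hidden channels whose entry in $\Delta_l$ is zero, leaving widths $n_l\le c_l$. All remaining entries of the $\Delta_l$ are nonzero.

Choose $\alpha\in(\mathbb Q\setminus\{0\})^D$ with $\det T(\alpha)\ne0$, and substitute $z_i=\alpha_it^{k^{i-1}}$. Here $k$ is the common side length larger than $1$; its value is immaterial if $D=1$ or all layers are pointwise. By expansion in base $k$, the exponents of kernel $l$ become $k_l^D$ consecutive integers.

After multiplication by a power of $t$, each $W_l$ is thus a polynomial matrix of degree at most $d_l=k_l^D-1$. Together, these matrices have $N=\sum_l(d_l+1)n_ln_{l-1}$ coefficients, which are algebraically independent over $\mathbb K$. The product (11) becomes a nonsingular polynomial matrix over $\mathbb K$.

**Step 3: Transcendence degree.** Move scalar factors into $\Delta_L$, so that each other $\Delta_l$ has an entry equal to $1$. This leaves $c+\sum_{l<L}(n_l-1)$ further diagonal entries.

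By Lemma 2.5, the coefficients of the tuple $(\Delta_lW_l)_l$ have transcendence degree at most $N-c^2-\binom{c+1}2\sum_ld_l$ over $\mathbb K$. Adjoining the diagonal entries recovers all $N$ coefficients of the $W_l$. Hence
$$N\le N-c^2-\binom{c+1}2\sum_{l=1}^Ld_l+c+\sum_{l=1}^{L-1}(n_l-1),$$
which gives (2). ∎
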